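# The Cost of Credit Assignment from Partial Model Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Baselines, critics and bootstrapping aim to give low-variance gradients in stochastic computation graphs while evaluating only parts of the model. We ask how much any such method can save when the nodes are black boxes and every node evaluation is counted. Suppose that the graph has $n$ parameterized nodes and that node $w$ descends from $a_w$ of them. For every threshold $k$, we construct an unbiased estimator of constant relative variance that evaluates $w$ about $a_w^2$ times if $a_w\le k$, and about $nk$ times otherwise. We then prove a matching lower bound. If a graph is copied polynomially many times with its parameterized inputs shuffled, no adaptive algorithm improves on the best threshold by more than logarithmic factors. In particular, there are graphs of in-degree two in which each parameter affects an $O(\log n/n)$ fraction of the nodes, yet every algorithm needs nearly as many evaluations as plain REINFORCE.

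## 1 Introduction

Many learning problems require the gradient of an expected cost in a stochastic computation graph (SCG). The score function estimator (Williams, 1992; Schulman et al., 2015a) applies without differentiating the model. However, each sample takes a full forward pass, and the variance can grow linearly with the number of parameterized nodes.

Weber, Heess, Buesing and Silver (2019) address both drawbacks by extending value functions, baselines and critics to arbitrary graphs; see also Xu et al. (2018). In their Section 7 they suggest going further, by setting intermediate states and updating some parts of a graph more often than others. Their results say when the resulting estimators are valid. They leave open how much work is saved once the evaluations used to learn the critics are included.

We determine the worst-case saving, up to logarithmic factors, in terms of the number of parameterized ancestors of each node. A natural guess is that a node with $a$ such ancestors needs about $a$ evaluations, one for each ancestor's counterfactual. We show that the right number is $a^2$, up to a threshold. The upper bound holds on every graph and uses no learned critic. The lower bound covers all algorithms that access the model through its nodes, whether biased or unbiased. To our knowledge, earlier lower bounds for gradient estimation count complete evaluations only, and so say nothing about the reuse of partial ones.

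Section 2 defines the problem. Sections 3 and 4 give the estimator and the lower bound, and Section 5 applies them to two architectures. Section 6 compares the results and techniques with earlier work.

**Notation.** The parents of a node $w$ are $h_w$, and a node counts as its own ancestor. We write $x_S$ for the restriction of a vector to the coordinates in $S$, and $e_v$ for a coordinate vector. The symbol $\mathbb E_{|S|=t}$ denotes the average over all $t$-element sets of coordinates.

*The proofs are collected in Appendix A.*

## 2 Gradient estimation from node evaluations

**Definition 1 (Graph and model).** A *graph* $\mathcal G$ is a directed acyclic graph with $N$ nodes, a set $D$ of $n\ge2$ *decisions*, and a cost node $\ell\notin D$ that descends from every node. The *cone* $A_w$ of a node is the set of its ancestors in $D$. We write $a_w=|A_w|$ and assume $a_w\ge1$.

A *model* gives each node a conditional distribution given its parents, possibly deterministic, with $\mathbb E\ell^2<\infty$. Each decision $v$ has its own scalar parameter $\theta_v$. At the current parameter value, its score $s_v=\partial\log p(v\mid h_v)/\partial\theta_v$ satisfies $\mathbb E[s_v\mid h_v]=0$ and $|s_v|\le1$.

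The bound on the score holds, for example, when $\theta_v$ is a logit. Several costs can be merged by a summation node. Under the usual regularity conditions, the gradient of $\mathbb E\ell$ is the vector $g$ with $g_v=\mathbb E[s_v\ell]$ (Schulman et al., 2015a), and we take this vector as our target. The scores are orthogonal, so $\|g\|^2\le\mathbb E\ell^2$.

**Definition 2 (Evaluation complexity).** An algorithm knows the graph and the conditional distributions of the decisions. In one *evaluation*, it chooses a node and arbitrary values for its parents, and receives a fresh sample of that node. All other computation is free. Let $Q(\mathcal G,\varepsilon)$ be the smallest budget of evaluations with which some adaptive randomized algorithm returns $\hat g$ satisfying
$$\mathbb E\|\hat g-g\|^2\le\varepsilon^2\,\mathbb E\ell^2\qquad\text{for every model on }\mathcal G.$$

Regression on returns, bootstrapping, replay and resets to intermediate states all fit this definition. Three standard estimators serve as reference points.

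**Score function estimator.** One sample takes $N$ evaluations and has second moment at most $n\,\mathbb E\ell^2$. Hence $Q=O(nN/\varepsilon^2)$.

**Resampling one decision at a time.** Changing each decision in turn and recomputing its descendants takes $O(\sum_w a_w)$ evaluations. The second moment can still be of order $n\,\mathbb E\ell^2$, for instance when the cost is a parity. The worst-case guarantee therefore does not improve.

**Exact critics.** Order the nodes topologically. Take as baseline $B_v$ and critic $Q_v$ the conditional expectations of $\ell$ just before and just after $v$. The advantages are martingale increments, so $\sum_v\mathbb E[s_v^2(Q_v-B_v)^2]\le\mathbb E\ell^2$. If these functions were supplied for free, $O(N/\varepsilon^2)$ evaluations would suffice.

Free critics thus save a factor of $n$. The following quantity determines how much of that saving can be guaranteed without them.

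**Definition 3 (Work of a graph).** For integers $1\le k\le n$, let
$$W_k(\mathcal G)=\sum_{w:\,a_w\le k}a_w^2\;+\;nk\cdot\#\{w:a_w>k\},\qquad W(\mathcal G)=\min_kW_k(\mathcal G).$$

Taking $k=1$ and $k=n$ gives $W\le\min\{nN,\sum_wa_w^2\}$.

## 3 An estimator from partial evaluations

### 3.1 Shared episodes

We index forward passes, or *episodes*, by vectors $z\in\{0,1\}^D$. Node $w$ is evaluated once for each restriction $z_{A_w}$ that is needed, and the result is stored. This is consistent because the cone of a parent lies in the cone of its child. Write $w[z]$ and $s_v[z]$ for the values in episode $z$.

Flipping $z_v$ redraws $v$ with the same parent values. Define the *paired score*
$$\sigma_v[z]=s_v[z]-s_v[z\oplus e_v].$$
Once episode $z$ is known, computing $\sigma_v[z]$ takes at most one more evaluation, of $v$ itself.

**Lemma 1.** For every fixed $z$, episode $z$ is distributed as a forward pass, and $\mathbb E\big[\sigma_v[z]\,\ell[z]\big]=g_v$.

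We may therefore choose the episodes solely to control cost and variance.

### 3.2 The sweep estimator

Fix $k$. The estimator has three steps.

1. Assign the decisions independently and uniformly to groups $D_1,\dots,D_{2k}$. The first $k$ groups form one half, and the last $k$ form the other.
2. For $j\le2k$ and $1\le t\le k$, let $C_{j,t}$ be the set of $z$ that are arbitrary on $D_j$, equal to $1$ on the first $t$ groups of the opposite half, and $0$ elsewhere. Draw $|D_j|$ independent uniform points from $C_{j,t}$.
3. For $v\in D_j$, let $\hat g_v$ be the average of $\sigma_v[z]\,\ell[z]$ over the $k|D_j|$ points drawn from $C_{j,1},\dots,C_{j,k}$.

**Theorem 1 (Upper bound).** For every graph, model and $k$, the sweep estimator is unbiased and satisfies $\mathbb E\|\hat g\|^2\le26\,\mathbb E\ell^2$. The expected number of evaluations of $w$ is at most $8a_w^2$ if $a_w\le k$, and at most $2nk$ otherwise. Moreover, for $0<\varepsilon\le1$,
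$$Q(\mathcal G,\varepsilon)\le848\,W(\mathcal G)/\varepsilon^2 .$$

A node with a cone of size $a\le k$ distinguishes about $a$ positions $t$ of the sweep, and about $a$ perturbations at each position. This accounts for the square. The variance is controlled by differences of second moments of value functions, which telescope along the sweep. These value functions appear only in the analysis.

## 4 A matching lower bound

### 4.1 Shuffled copies

In this section the decisions have no parents. Any graph can be put in this form by turning each decision into an ordinary node and giving it a new decision as an extra parent. This preserves the existing cone sizes and adds $n\le W$ to the work.

**Definition 4 (Shuffled copies).** Let $\pi=(\pi_1,\dots,\pi_K)$ be permutations of $D$. The graph $\mathcal G^\pi$ consists of the decisions $D$ and $K$ copies of the other nodes of $\mathcal G$. Copy $i$ reads decision $\pi_i(v)$ wherever $\mathcal G$ reads $v$. The $K$ copies of $\ell$ become ordinary nodes and feed a balanced binary tree, whose root is the new cost.

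Each copy has the cone sizes of $\mathcal G$, and $W(\mathcal G^\pi)\le2K\,W(\mathcal G)$.

**Theorem 2 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $\mathcal G$ be any graph whose decisions have no parents, and let $0<\varepsilon\le1/4$. Put $M=\lceil W(\mathcal G)/\varepsilon^2\rceil$ and take $K\ge16nM^2\ln(2M)$. For independent uniform permutations, with probability at least $1-(2M)^{-nM}$,
$$\frac{c\,K\,W(\mathcal G)}{\varepsilon^2\log^2n\,\log M}\;\le\;Q(\mathcal G^\pi,\varepsilon)\;\le\;\frac{C\,K\,W(\mathcal G)}{\varepsilon^2}.$$

In the hard models every node other than a decision is deterministic, so control over random seeds does not help. The lower bound also holds for algorithms that are only required to have mean squared error $\varepsilon^2/(4\ln(20/\varepsilon^2))$ on models with $|\ell|\le1$.

### 4.2 Hard models

Let $q=\lceil\varepsilon^{-2}\rceil$ and $\Sigma=\{\pm1,\dots,\pm q\}$. Decision $v$ takes a value $x_v\in\Sigma$ with probability proportional to $\exp(\theta_v\operatorname{sgn}x_v)$. At $\theta=0$ the decisions are uniform and $s_v=\operatorname{sgn}x_v$.

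Let $\mathcal T=\{1,2,4,\dots\}\cap[1,n]$ be the set of *levels*, and let $d=|\mathcal T|$. The cost will equal
$$F(x)=\langle\beta,\operatorname{sgn}x\rangle+\sum_{t\in\mathcal T}\Big(d\tbinom nt\Big)^{-1/2}\sum_{|S|=t}\xi_{S,x_S}.$$
Here $\beta\sim\mathcal N(0,\tau^2I)$ with $n\tau^2=16\varepsilon^2$, and the $\xi_{S,y}$ are independent standard Gaussians. They are drawn once and define the model. The second term gives equal variance to each level. As a result, even two assignments that differ in a single decision have substantially different noise.

The intermediate nodes carry random names. For each such node $w$ and each $y\in\Sigma^{A_w}$, draw an independent uniform name $u_{w,y}\in(0,1)$. The name of a decision's value is the value itself. If the parents of $w$ carry the names of the restrictions of a common $y$, the evaluation *succeeds* and returns $u_{w,y}$. Otherwise it returns $0$. The cost node behaves in the same way, but returns $F(y)$ on success. The names are almost surely distinct, so a forward pass gives $\ell=F(x)$.

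Let $X\subseteq\Sigma^D$ be the set of assignments on which an algorithm successfully evaluates the cost. Write
$$X_S=\{x_S:x\in X\},\qquad p_X(t)=\mathbb E_{|S|=t}\,|X_S|.$$
The function $p_X$ is nondecreasing.

**Lemma 2.** Almost surely, every node $w$ that is not a decision is evaluated at least $|X_{A_w}|$ times.

### 4.3 Information in a set of assignments

A set $X$ says little about $\beta$ if the noise can cheaply imitate linear functions on $X$.

**Definition 5 (Information).** A *representation* on $X$ is a family of maps $f_S:X_S\to\mathbb R^n$ such that
$$\operatorname{sgn}x=\sum_{t\in\mathcal T}\mathbb E_{|S|=t}\,f_S(x_S)\qquad\text{for all }x\in X.$$
Its *energy* is $\sum_{t\in\mathcal T}\mathbb E_{|S|=t}\sum_{y\in X_S}\|f_S(y)\|^2$. The *information* $\mathcal I(X)$ is $d$ times the least energy of a representation.

**Lemma 3.** Suppose that $\mathbb E\|\hat g-g\|^2\le2\varepsilon^2$ on average over the hard models. Then $\mathcal I(X)>n^2/(16\varepsilon^2)$ with positive probability.

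**Lemma 4.** If $1\le|X|\le M$ and $M\ge\max\{n,3\}$, then for every level $b$,
$$\mathcal I(X)\le d\ln M\left(136\,n\sum_{t\in\mathcal T,\ t\le b}\frac{p_X(t)}{t}\;+\;12\,n^2\,\frac{p_X(b)}{b^2}\right).$$

The two terms correspond to the two parts of $W_k$. Ignoring logarithms and $\varepsilon$, an accurate algorithm must either reach $p_X(t)\gtrsim nt$ at some level $t\le b$, or have $p_X(b)\gtrsim b^2$. Shuffling makes the cones behave like uniformly random sets, so Lemma 2 turns these counts into evaluations.

## 5 Two worked examples

### 5.1 A wide layer

Consider $n$ parentless decisions, $m$ hidden nodes that each read $a$ of them, and a cost that reads all hidden nodes. Assume $2\le a<n$ and that every decision is read. Comparing $k=1$ with $k=a$ gives
$$W=\Theta\big(m\min\{a^2,n\}\big).$$

For constant $a$, the gradient takes the equivalent of $O(1/\varepsilon^2)$ forward passes, as it would with exact critics. The cost need not be additive over the hidden nodes. The gain over the score function estimator decreases as $n/a^2$ and disappears at $a=\sqrt n$. By Theorem 2, this behavior is unavoidable for shuffled copies, up to logarithms.

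### 5.2 An ensemble of trees

Let $n$ be a power of two, and let $\mathcal G$ be the balanced binary tree with the decisions at its leaves. Then $\mathcal G^\pi$ has in-degree two and $N=Kn+n-1$ nodes. Whatever the permutations, a decision affects an $O(\log n/n)$ fraction of them.

**Corollary 1.** Let $0<\varepsilon\le1/4$. For some $K=O(n^5\varepsilon^{-4}\log(n/\varepsilon))$, the following hold.

1. If the permutations are random, then with high probability $Q(\mathcal G^\pi,\varepsilon)=\Omega\big(nN/(\varepsilon^2\log^3(n/\varepsilon))\big)$.
2. If the permutations are all the identity, then $Q(\mathcal G^\pi,\varepsilon)=O(N\log n/\varepsilon^2)$.

On the first graph, all $n$ single-decision counterfactuals together cost only $O(\log n)$ forward passes. Exact critics would save a factor of $n$. Nevertheless, no way of learning critics, bootstrapping them or scheduling their updates beats plain REINFORCE by more than logarithmic factors in the worst case. The second graph has the same degrees, depth and cone sizes, so the difficulty comes from how the cones overlap.

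## 6 Relation to other estimators and bounds

**Local resampling.** Vine sampling (Schulman et al., 2015b) and local expectation gradients (Titsias and Lázaro-Gredilla, 2015) vary one decision at a time. Khemais (2026) computes the cost of such interventions when only descendants are recomputed. Corollary 1 shows that this cost can underestimate the cost of the gradient by a factor of nearly $n$.

**Reusing samples.** The paired score is a form of the two-sample leave-one-out baseline (Kool et al., 2019). Recombining a few samples of each variable is the idea behind tensor Monte Carlo (Aitchison, 2019) and product-form estimators (Kuntz et al., 2022). The sweep resembles winding stairs sampling (Jansen et al., 1994), and telescoping over a random order is familiar from Shapley effects (Owen, 2014). Theorem 1 combines these ideas to bound variance and evaluations together on an arbitrary graph. Part 2 of Corollary 1 is included for contrast and uses a classical Hadamard design (Plackett and Burman, 1946).

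**Lower bounds.** Duchi et al. (2015), Alabdulkareem and Honorio (2020) and Paczolay et al. (2026) bound the number of complete function evaluations or trajectories. Our proof borrows Gaussian priors for adaptive algorithms from information-based complexity (Traub et al., 1988), and random names from pebbling arguments (Dwork et al., 2005). Lemma 4 combines chaining (Dudley, 1967) with a leave-one-coordinate-out count in the style of Haussler (1995), bounded by the inequality of Han (1978).

## 7 Conclusion

Partial evaluations reduce the cost of a black-box gradient from $O(nN/\varepsilon^2)$ to $O(W(\mathcal G)/\varepsilon^2)$. Shuffled copies show that cone sizes alone guarantee no further saving beyond logarithms. Larger gains must come from additional structure, such as aligned cones, smooth nodes, or value functions known to lie in a small class.

The results have two limits. They count node evaluations and ignore bookkeeping. The lower bound also uses polynomially many copies, and we do not know whether a bounded number of shuffled trees is already polynomially harder than one tree.

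## A Proofs

We use Bessel's inequality in the following form. If the functions $f_i$ are orthogonal and have norm at most $B$, then $\sum_i\langle f_i,\phi\rangle^2\le B^2\|\phi\|^2$.

### A.1 Proofs for the estimator

**Proof of Lemma 1.** Write each node as $w=\kappa_w(h_w,\omega)$ with uniform noise $\omega$. Draw independent noise variables $\omega_{w,\alpha}$ for all $w$ and all $\alpha\in\{0,1\}^{A_w}$, and set
$$w[z]=\kappa_w\big(h_w[z],\,\omega_{w,z_{A_w}}\big).$$
This defines all episodes at once, and the stored evaluations have the same joint law. A single episode uses one independent noise variable per node, so it is a forward pass.

The noise variable used by $v$ in episode $z\oplus e_v$ does not occur in episode $z$, and does not affect the parents of $v$. Integrating it out gives
$$\mathbb E\big[s_v[z\oplus e_v]\,\ell[z]\ \big|\ \text{all other noise variables}\big]=0. \tag{1}$$
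Hence $\mathbb E[\sigma_v[z]\ell[z]]=\mathbb E[s_v\ell]=g_v$. ∎

**Proof of Theorem 1.** By Lemma 1, the estimator is unbiased for every fixed grouping.

*Step 1: sampling within the sets $C_{j,t}$.* For $v\in D_j$, let $\psi_{v,t}$ be the average of $\sigma_v[z]\ell[z]$ over all of $C_{j,t}$. Given the groups and the noise, $\hat g_v$ has mean $\frac1k\sum_t\psi_{v,t}$. It averages $k|D_j|$ independent draws, and $|\sigma_v|\le2$. Its conditional variance, averaged over the noise, is therefore at most $4\,\mathbb E\ell^2/(k|D_j|)$. Summing over the $2k$ groups gives
$$\mathbb E\|\hat g\|^2\le8\,\mathbb E\ell^2+\frac1{k^2}\sum_{t,t'}\mathbb E\sum_v\psi_{v,t}\psi_{v,t'}. \tag{2}$$

*Step 2: two positions of the sweep.* For $\Delta\subseteq D$, let $U_\Delta$ be the set of nodes whose cones avoid $\Delta$. This set is closed under taking ancestors. Let $V_\Delta=\mathbb E[\ell\mid U_\Delta]$ be its value function.

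Fix the groups, one of the halves, and $t,t'$. Let $\Delta$ be the union of the $|t-t'|$ groups of the opposite half on which the two positions differ. Let $\mathcal F$ be generated by all noise variables of the nodes in $U_\Delta$.

Take $v\in D_j$ in the chosen half. Outside $U_\Delta$, the episodes of $C_{j,t}$ and of $C_{j,t'}$ use disjoint sets of noise variables. Thus $\psi_{v,t}$ and $\psi_{v,t'}$ are independent given $\mathcal F$. Put $\gamma_v=\mathbb E[s_v\ell\mid U_\Delta]$. Using (1) in the second case,
$$\mathbb E\big[\sigma_v[z]\ell[z]\mid\mathcal F\big]=\begin{cases}\sigma_v[z]\,V_\Delta[z],&v\in U_\Delta,\\ \gamma_v[z],&v\notin U_\Delta.\end{cases}$$
Neither expression depends on $z_\Delta$. So $\psi_{v,t}$ and $\psi_{v,t'}$ have the same conditional mean $m_v$, and $\mathbb E[\psi_{v,t}\psi_{v,t'}]=\mathbb E m_v^2$.

*Step 3: decisions outside $U_\Delta$.* Choose a topological order that lists $U_\Delta$ first. Given $U_\Delta$, the remaining scores are martingale differences bounded by $1$. Jensen's and Bessel's inequalities give, for the decisions of the chosen half,
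$$\sum_{v\notin U_\Delta}\mathbb Em_v^2\le\sum_{v\notin U_\Delta}\mathbb E\gamma_v^2\le\mathbb E\ell^2. \tag{3}$$

*Step 4: decisions inside $U_\Delta$.* Fix the noise, and regard $\sigma_v$, for $v\in D_j$, as a function on $C_{j,t}$. Flipping $z_v$ negates it, so it has mean zero. For distinct $u,v\in D_j$, one of them, say $v$, lies outside the cone of the other. Flipping $z_v$ then negates $\sigma_v$ and fixes $\sigma_u$. These functions are therefore orthogonal.

The function $V_{\Delta\cup D_j}[z]$ is constant on $C_{j,t}$, so it can be subtracted from $V_\Delta[z]$ without changing $m_v$. Apply Bessel's inequality on $C_{j,t}$ and then average over the noise:
$$\sum_{v\in D_j\cap U_\Delta}\mathbb Em_v^2\le4\,\mathbb E(V_\Delta-V_{\Delta\cup D_j})^2=4\big(\mathbb EV_\Delta^2-\mathbb EV_{\Delta\cup D_j}^2\big). \tag{4}$$

*Step 5: telescoping.* Let $\nu_r$ be $\mathbb EV_{D_1\cup\dots\cup D_r}^2$, averaged also over the grouping. The sequence is nonnegative and nonincreasing, with $\nu_0=\mathbb E\ell^2$. The groups are exchangeable. By (3) and (4), one half contributes at most
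$$\mathbb E\ell^2+4k(\nu_r-\nu_{r+1}),\qquad r=|t-t'|,$$
to the $(t,t')$ term of (2). Each $r$ arises from at most $2k$ of the $k^2$ pairs. One half therefore contributes at most $9\,\mathbb E\ell^2$ after averaging, and $\mathbb E\|\hat g\|^2\le26\,\mathbb E\ell^2$.

*Step 6: evaluations.* There are $nk$ episodes. Including the extra draws for paired scores, no node is evaluated more than $2nk$ times.

Suppose $a=a_w\le k$. The sets $C_{j,t}$ of one half, which also contain the flipped points, have at most
$$(a+1)\Big(1+\sum_j\big(2^{|A_w\cap D_j|}-1\big)\Big)$$
distinct restrictions to $A_w$. Here $j$ ranges over the $k$ groups of that half. Since $\mathbb E\,2^{|A_w\cap D_j|}=(1+\frac1{2k})^a\le1+a/k$, the expected total for both halves is at most $2(a+1)^2\le8a^2$.

Now take the best $k$. The sum of these bounds over the nodes depends only on the grouping and has mean at most $8W$. Condition on this sum being at most $16W$, an event of probability at least $1/2$. The estimator remains unbiased, and its second moment is at most $52\,\mathbb E\ell^2$. Averaging $\lceil52/\varepsilon^2\rceil\le53/\varepsilon^2$ independent runs completes the proof. ∎

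### A.2 Proofs for the lower bound

**Proof of Lemma 2.** Consider a modified oracle that returns $0$ whenever the value supplied for a non-decision parent is not a name previously returned by that parent. Under this oracle, the names not yet returned are independent and uniform given the history. The next query contains one of them with probability zero. There are finitely many names and queries, so the modified and true runs agree almost surely.

A successful evaluation of $w$ on $y$ is therefore preceded by a successful evaluation of each non-decision parent on the corresponding restriction of $y$. By induction from the cost node, for each $x\in X$ every non-decision node $w$ has been successfully evaluated on $x_{A_w}$. Distinct restrictions require distinct evaluations. ∎

**Proof of Lemma 3.** First fix $X$. The observed values of $F$ form the vector $H\beta+\Phi\xi$, where $H$ has rows $\operatorname{sgn}x$ and
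$$\Phi_{x,(S,y)}=\Big(d\tbinom n{|S|}\Big)^{-1/2}\mathbf 1[x_S=y].$$
Take a representation of least energy. Let $R$ have row $\big(d/\binom n{|S|}\big)^{1/2}f_S(y)$ at index $(S,y)$ when $y\in X_S$, and zero rows elsewhere. Then $H=\Phi R$ and $\|R\|_F^2=\mathcal I(X)$.

The observations are thus a function of $R\beta+\xi$. The trace of the posterior covariance of $\beta$ is consequently at least
$$\operatorname{tr}\big(\tau^{-2}I+R^\top R\big)^{-1}\ge\frac{n^2}{n\tau^{-2}+\mathcal I(X)}, \tag{5}$$
by the inequality between the arithmetic and harmonic means.

The same bound holds when $X$ is chosen adaptively. Condition on the names and on the algorithm's coins, which are independent of $(\beta,\xi)$. Each query point, and the decision to stop, is then determined by the earlier values of $F$. By induction, the posterior is obtained by ordinary Gaussian conditioning on the values seen. Its covariance is that of the realized set $X$ treated as fixed.

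Suppose that $\mathcal I(X)\le n^2/(16\varepsilon^2)=n\tau^{-2}$ almost surely. Then (5) gives $\mathbb E\|\hat g-\beta\|^2\ge8\varepsilon^2$.

On the other hand, $g=\mathbb E_x[F(x)\operatorname{sgn}x]$. A set $S$ contributes to $g_v-\beta_v$ only if $v\in S$, and each of its patterns has probability $(2q)^{-|S|}$. Hence
$$\mathbb E\|g-\beta\|^2=\frac1d\sum_{t\in\mathcal T}t\,(2q)^{-t}\le\frac1{2q}\le\frac{\varepsilon^2}2 .$$
The triangle inequality gives $\mathbb E\|\hat g-\beta\|^2\le(\sqrt2+1/\sqrt2)^2\varepsilon^2<8\varepsilon^2$, a contradiction. ∎

**Proof of Lemma 4.** Fix an order on $X$. The *$S$-representative* of $x$ is the first element of $X$ that agrees with $x$ on $S$. Let $r_S(x)$ be its sign vector, which depends only on $x_S$. We represent the two terms of
$$\operatorname{sgn}x=\mathbb E_{|S|=b-1}\,r_S(x)+\mathbb E_{|S|=b-1}\big[\operatorname{sgn}x-r_S(x)\big] \tag{6}$$
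separately.

*The first term.* Order the decisions uniformly at random, and let $S_t$ be the first $t$ of them. Put
$$\phi_1=r_\varnothing,\qquad\phi_t=r_{S_{t-1}}-r_{S_{t/2-1}}\quad(t=2,4,\dots,b).$$
These functions sum to $r_{S_{b-1}}$, and $\phi_t(x)$ depends on $x$ only through $x_{S_t}$. So the maps $f_S=\mathbb E[\phi_t\mid S_t=S]$ represent the first term. By Jensen's inequality, their energy at level $t$ is at most $\mathbb E\sum_{y\in X_{S_t}}\|\phi_t(y)\|^2$.

Let $t\ge4$. Then $\|\phi_t(x)\|^2$ is at most four times the Hamming distance between two elements of $X$ that agree on $S_{t/2-1}$. Since $t/2-1\ge t/4$, a fixed pair at distance $\delta$ agrees on that set with probability at most $e^{-\delta t/(4n)}$.

By a union bound over pairs, except with probability $M^{-2}$, all agreeing pairs are within distance $16n\ln M/t$. On the exceptional event we use $|X_{S_t}|\le M$ and distance at most $n\le M$. The energy at level $t$ is thus at most
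$$4\Big(\frac{16n\ln M}t\,p_X(t)+1\Big)\le68\,n\ln M\,\frac{p_X(t)}t. \tag{7}$$
For $t\le2$, the same bound follows from $\|\phi_t\|^2\le4n$.

*The second term.* The vector $\operatorname{sgn}x-r_S(x)$ vanishes on $S$. Its coordinate $v\notin S$ depends only on $x_{S\cup\{v\}}$. Regrouping the pairs $(S,v)$ by their union shows that the second term of (6) equals $\mathbb E_{|S|=b}\,f'_S(x_S)$, where
$$f'_S(y)=\frac{n-b+1}b\sum_{v\in S}\big(\operatorname{sgn}y_v-r_{S\setminus v}(y)_v\big)\,e_v .$$

Fix $S$ and $v\in S$, and group the patterns in $X_S$ by their restriction to $S\setminus v$. In each group, one pattern comes from the representative and contributes zero in coordinate $v$. Therefore
$$\sum_{y\in X_S}\|f'_S(y)\|^2\le\frac{4n^2}{b^2}\sum_{v\in S}\big(|X_S|-|X_{S\setminus v}|\big).$$

Let $Y$ be uniform on $X_S$, and let $\mathsf H$ denote entropy in bits. A group of size $j$ contributes $j\log_2j\ge j-1$ to $|X_S|\,\mathsf H(Y_v\mid Y_{S\setminus v})$. The chain rule gives $\sum_v\mathsf H(Y_v\mid Y_{S\setminus v})\le\mathsf H(Y)\le\log_2M$. Hence
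$$\sum_{v\in S}\big(|X_S|-|X_{S\setminus v}|\big)\le|X_S|\log_2M,$$
and the energy of $f'$ is at most
$$6\,n^2\ln M\,\frac{p_X(b)}{b^2}. \tag{8}$$

The family $f+f'$ is a representation, and its energy is at most twice the sum of the two energies. The lemma follows from (7) and (8). ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1. For the lower bound, write $W=W(\mathcal G)$. Sums over $w$ below range over the $N-n$ non-decision nodes of $\mathcal G$.

*Step 1: the permutations.* Fix $X$ with $1\le|X|\le M$. The variables $Y_i=\sum_w|X_{\pi_i(A_w)}|$ are independent, lie between $N-n$ and $(N-n)M$, and have mean $\sum_wp_X(a_w)$. The multiplicative Chernoff bound, applied to $Y_i/((N-n)M)$, shows that
$$\sum_{i=1}^KY_i\ge\frac K2\sum_wp_X(a_w) \tag{9}$$
fails with probability at most $e^{-K/(8M)}\le(2M)^{-2nM}$. There are at most $(2q)^{nM}\le(2M)^{nM}$ such sets $X$. With the stated probability, (9) therefore holds for all of them. Fix such permutations.

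*Step 2: an informative run.* Take an algorithm with budget $Q=Q(\mathcal G^\pi,\varepsilon)$. We may assume $Q\le KM$, since otherwise the bound holds. Lemma 2, applied to the $K$ copies of $\ell$, then gives $|X|\le M$ almost surely.

Averaged over the hard models, $\mathbb E\ell^2=16\varepsilon^2+1\le2$, so Lemma 3 applies. Together with Lemma 2 and (9), it yields a set $X$ with $1\le|X|\le M$ and
$$\mathcal I(X)>\frac{n^2}{16\varepsilon^2},\qquad Q\ge\frac K2\sum_wp_X(a_w). \tag{10}$$

*Step 3: the threshold.* Put $\rho=1/(5000\,d^2\varepsilon^2\ln M)$. Suppose that $p_X(t)<\rho nt$ at every level. Lemma 4 at the largest level $b$, which exceeds $n/2$, would give
$$\mathcal I(X)\le160\,d^2\rho n^2\ln M<\frac{n^2}{16\varepsilon^2},$$
contradicting (10). Hence there is a smallest level $k$ with $p_X(k)\ge\rho nk$.

For a level $b<k$, the first term in Lemma 4 contributes at most $136\,d^2\rho n^2\ln M\le n^2/(32\varepsilon^2)$. The second term must supply the rest, so
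$$p_X(b)\ge\frac{b^2}{384\,d\,\varepsilon^2\ln M}\ge\rho b^2 .$$
By monotonicity, rounding $a$ down to a level, $p_X(a)\ge\rho a^2/4$ for all $1\le a\le k$. Likewise $p_X(a)\ge\rho nk$ for $a>k$.

The decisions contribute exactly $n$ to $W_k$, and the cost node contributes at least $n$. Therefore
$$\sum_wp_X(a_w)\ge\frac\rho4(W_k-n)\ge\frac{\rho W}8 .$$
By (10), $Q\ge\rho KW/16$. Since $d\le2\log_2n$, this is the claimed bound.

*Bounded costs.* Let $B=2\sqrt{\ln(20/\varepsilon^2)}$, and let $\bar F$ be $F$ clipped to $[-B,B]$. Each $F(x)$ is a centered Gaussian of variance at most $2$, so $\mathbb E(F-\bar F)^2\le2e^{-B^2/4}=\varepsilon^2/10$. By Bessel's inequality, this also bounds the mean squared difference between the two gradients.

Take an algorithm with mean squared error $\varepsilon^2/B^2$ for costs in $[-1,1]$. Run it on $\bar F/B$ and multiply its output by $B$. The result estimates $g$ with mean squared error at most $(1+10^{-1/2})^2\varepsilon^2\le2\varepsilon^2$. Lemma 3 applies, and the rest of the proof is unchanged. ∎

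### A.3 Proof for the ensemble of trees

**Proof of Corollary 1.** For $k<n$, the tree has at least $n/(2k)$ nodes with $a_w>k$. For $k=n$, the root contributes $n^2$. Hence $n^2/2\le W(\mathcal G)\le2n^2$, and part 1 follows from Theorem 2 and $N\le2Kn$.

For part 2, number the leaves from left to right starting at $0$. Let $\iota(v)\in\mathbb F_2^{1+\log_2n}$ be a $1$ followed by the binary digits of $v$. Use the $2n$ episodes $z_v=\langle\zeta,\iota(v)\rangle$, indexed by $\zeta\in\mathbb F_2^{1+\log_2n}$. Let $\hat g_v$ be the average of $\sigma_v[z]\ell[z]$ over these episodes. It is unbiased by Lemma 1.

Since $v$ has no parents, $\sigma_v[z]=(-1)^{z_v}\sigma_v[0]$. These are multiples of distinct characters of $\zeta$, so Bessel's inequality gives $\mathbb E\|\hat g\|^2\le4\,\mathbb E\ell^2$.

Every cone is a dyadic interval, and the vectors $\iota(v)$ in a cone of size $a$ span a space of dimension $1+\log_2a$. One run therefore takes at most $2\sum_wa_w\le2N(1+\log_2n)$ evaluations, where the sum is over all nodes of $\mathcal G^\pi$. Averaging $\lceil4/\varepsilon^2\rceil$ runs proves part 2. ∎
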